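# Spillover in Multigroup Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multigroup robust learner (Hu, Peale and Shen, 2024) must keep its average prediction on a group nearly fixed when only data outside that group is corrupted. We determine how the number of samples this requires grows with the amount of corruption. Suppose there are $k$ groups and an adversary flips a $\beta$ fraction of the labels. We ask for multiaccuracy error $\alpha$ on clean data, and for untouched groups to move by at most $\varepsilon$, where $\alpha\le\varepsilon\ll\beta$. For $k\ge\alpha^{-3}$, the worst-case sample complexity is $\beta^2\log k/(\alpha^2\varepsilon^2)$, up to a factor $O(\log^3(e/\beta))$. In particular, a learner that is sample-optimal for multiaccuracy must pass a constant fraction of the corruption on to a group that was never touched. The lower bound holds for all learners, and the upper bound is attained in polynomial time.

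## 1 Introduction

Errors in a dataset are often confined to one part of the population. A model trained on the whole dataset may nevertheless carry them over to people whose own records are correct. Hu, Peale and Shen [HPS24] introduced *multigroup robustness* to rule this out. For each group in a class $\mathcal C$, the change in the group's mean prediction must be bounded by the corruption inside that group, plus an additive $\varepsilon$.

Against label flips, their algorithm uses $O(\varepsilon^{-4}\log k)$ samples for $k$ groups, however many labels are flipped. They also show that a non-trivial robust learner must be *multiaccurate*, that is, nearly unbiased on every group. Multiaccuracy by itself costs only about $\varepsilon^{-2}\log k$ samples. We ask what the additional samples pay for, and whether they are needed when corruption is mild.

**Spillover.** Let an adversary inspect the sample and flip a $\beta$ fraction of its labels, none of them in the group $C$. We call the resulting change in the mean prediction on $C$ the *spillover*. Predicting the overall label mean everywhere gives spillover at most $\beta$, so the goal is spillover $\varepsilon\ll\beta$. If the learner must also have multiaccuracy error $\alpha\le\varepsilon$ on clean data, we show that the worst-case sample complexity is
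$$\frac{\log k}{\alpha^2}\cdot\Big(\frac{\beta}{\varepsilon}\Big)^2,\tag{1}$$
up to a factor $O(\log^3(e/\beta))$. The first factor is the cost of multiaccuracy. Attenuating outside corruption by a factor $R$ multiplies that cost by $R^2$.

For $\alpha=\varepsilon$, the lower bound applies to any learner that roughly matches the overall label mean. Thus, for large classes and $\beta\gg\sqrt{\log k/n}$, the least possible spillover with $n$ samples is about $\sqrt\beta\,(\log k/n)^{1/4}$.

**Where spillover comes from.** For intuition, suppose the learner fits a separate value on each of $d$ cells. Inside an untouched group, the sample misjudges the mass of each cell by a relative error of about $\sqrt{d/n}$. Using labels outside the group, the adversary raises predictions on undersampled cells and lowers them on oversampled cells. These changes cancel on the group's sample, but on its population they add up to $\beta\sqrt{d/n}$. Multiaccuracy forces $d\approx\alpha^{-2}\log k$, which suggests (1).

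A learner could defend itself by splitting each cell along the attacked group. Our construction makes each cell a binary tree, so that every split exposes the learner to an attack one level deeper.

**Matching the lower bound.** Our algorithm estimates group label averages from short windows of the data, and fits them on separate unlabeled points together with the query point. Including the query point removes the bias caused by overfitting. The fit also depends smoothly on the averages, so the predictors reachable with few flips form a set of low complexity.

### 1.1 Our Contributions

- We define multigroup robustness with a corruption budget, and isolate spillover as its weakest consequence (Section 4).
- We prove the lower bound (1) for all learners. At constant $\beta$, it shows that the $\varepsilon^{-4}\log k$ bound of [HPS24] is optimal even if only completely untouched groups are protected (Section 5).
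- We give an efficient learner that attains (1) up to $O(\log^3(e/\beta))$. For label flips, it saves a factor of nearly $\beta^{-2}$ in samples over [HPS24] (Section 6).

## 2 Related Work

**Multiaccuracy and Robustness.** Multiaccuracy is due to [HKRR18, KGZ19]. Its sample complexity on clean data is studied in [HPR22, NR26]. The closest work to ours is [HPS24]. Their Theorem 6.1 gives the upper bound quoted above, and their Theorem 5.10 shows that multiaccuracy is necessary. Their Lemma 5.4 shows that multiaccuracy also suffices when the adversary shifts the distribution without seeing the sample. The second factor in (1) is therefore due entirely to adaptivity.

**Data Poisoning.** Jagielski et al. [JSHO21] prove an impossibility result for attacks placed inside a subpopulation, and [CKMW25] gives rates for attacks on a single test point. Iverson et al. [IKMS26] prove lower bounds on the sensitivity of accurate estimators. Adaptive and oblivious adversaries are equivalent up to a polynomial sample overhead [BV24], and are separated for mean testing [CHLLN23]. These works do not ask for error far below the corruption rate on untouched groups.

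**Techniques.** Aligning a query with sampling noise is a standard attack in adaptive data analysis [DFHPRR15]. Our integration by parts follows fingerprinting and score attacks [DSSUV15, CWZ23], and Lemma 5.4 is a soft-covering argument [HV93]. Fitting with the query point included comes from transductive and conformal prediction [HLW94, GCC25]. Lemma 6.2 adapts the forward and reverse martingales of [ACSZ23]. Lemma 6.3 combines Maurey's empirical method with chaining, as in [RV08].

## 3 Preliminaries and Notation

The domain $X$ is finite and $\mathcal C\subseteq2^X$ is a class of groups. A learner $\mathcal A$ maps a dataset $S=((x_i,y_i))_{i\le n}$ with binary labels to a predictor $\mathcal A(S):X\to[0,1]$. Taking suprema over distributions $\mathcal D$ on $X\times\{0,1\}$, define
$$\mathsf{MA}(\mathcal A)=\sup_{\mathcal D}\mathop{\mathbb E}_{S\sim\mathcal D^n}\max_{C\in\mathcal C}\big|\mathbb E_{\mathcal D}[(\mathcal A(S)-y)\mathbf 1_C]\big|,\qquad \mathsf{Bias}(\mathcal A)=\sup_{\mathcal D}\mathop{\mathbb E}_{S\sim\mathcal D^n}\big|\mathbb E_{\mathcal D}[\mathcal A(S)-y]\big|.$$
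For a tuple $U$ of points, $\mathbb E_U$ denotes the average over $U$. A Laplace variable has density $\frac12e^{-|t|}$. We use three standard facts; see [LT91] for the tools behind the first two.

- **(F1)** For a seminorm, vectors $v_i$, numbers $|t_i|\le1$ and independent uniform signs $s_i$, we have $\mathbb E\|\sum_i s_it_iv_i\|\le\mathbb E\|\sum_i s_iv_i\|$.
- **(F2)** Let $\mathcal H$ be a finite family of functions $X\to[-1,1]$, and let $U$ consist of $t$ i.i.d. points. Write $\phi^+=\max(\phi,0)$. For either choice of sign, $\mathbb E\sup_{\phi\in\operatorname{conv}\mathcal H}\pm(\mathbb E_U\phi^+-\mathbb E_{\mathcal D}\phi^+)\le2\sqrt{2\ln|\mathcal H|/t}$.
- **(F3)** Let $P$ be uniform on the simplex of distributions over $X$, and draw an i.i.d. sample from $P$ with counts $n_x$. Given the sample, $P$ has the law of $G/\sum_xG_x$, where the $G_x\sim\mathrm{Gamma}(1+n_x)$ are independent. This ratio is independent of $\sum_xG_x$.

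## 4 Multigroup Robustness with a Budget

Let $\mathcal N_\beta(S)$ be the set of datasets obtained from $S$ by flipping at most $\beta n$ labels. Let $\mathcal N_\beta(S,C)$ contain those in which no flipped point lies in $C$.

**Definition 4.1 (Budgeted Multigroup Robustness).** A learner is *$(\mathcal C,n,\beta,\varepsilon,\delta)$-multigroup robust* if for every $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$, all $S'\in\mathcal N_\beta(S)$ and $C\in\mathcal C$ satisfy
$$\big|\mathbb E_{\mathcal D}[(\mathcal A(S')-\mathcal A(S))\mathbf 1_C]\big|\le\frac1n\Big|\sum_{i=1}^n(y_i'-y_i)\mathbf 1_C(x_i)\Big|+\varepsilon.\tag{2}$$

This is the inequality of [HPS24, Definition 4.1], restricted to i.i.d. clean data and to at most $\beta n$ label flips. Their definition implies this one for every $\beta$. Our lower bound uses even less.

**Definition 4.2 (Spillover).**
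$$\mathsf{Spill}_\beta(\mathcal A)=\sup_{\mathcal D}\mathop{\mathbb E}_{S\sim\mathcal D^n}\ \max_{C\in\mathcal C}\ \max_{S'\in\mathcal N_\beta(S,C)}\big|\mathbb E_{\mathcal D}[(\mathcal A(S')-\mathcal A(S))\mathbf 1_C]\big|.$$

Definition 4.1 implies $\mathsf{Spill}_\beta\le\varepsilon+\delta$. This remains true if the first term on the right of (2) is replaced by any penalty that vanishes on untouched groups.

## 5 Spillover Is Unavoidable

We plant a weak signal in the labels and measure the learner's response to it. Small spillover makes the response small, while accuracy makes it large. The lemmas are proved in Appendix A.1.

### 5.1 A Forest of Groups

Fix integers $d,h\ge1$ and a number $\tau\in(0,1/2]$. Let $X=[d]\times\{0,1\}^h$ and $M=|X|=d2^h$. We view $x=(a,z)$ as leaf $z$ of the $a$-th of $d$ complete binary trees. Write $v_j(x)$ for the node at depth $j$ on the path to $x$, and $\bar v_j(x)$ for that node's sibling.

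Let $\Sigma$ be a multiset of vectors in $\{\pm1\}^d$ that is closed under negation. The class $\mathcal C$ consists of

- the $2h$ *bit groups* $\{(a,z):z_j=0\}$ and $\{(a,z):z_j=1\}$, for $j\in[h]$;
- the *sign groups* $C_\sigma=\{(a,z):\sigma_a=1\}$, for $\sigma\in\Sigma$.

Draw the following independently: a uniformly random distribution $P$ on $X$, a vector $\sigma\in\{\pm1\}^d$, a Laplace variable $g_a$ for each tree, and a Laplace variable $\theta_v$ for each non-root node. Given an offset $u\in\mathbb R$, label the leaf $x=(a,z)$ by
$$y(x)=\mathbf 1[u+\tau\sigma_a+W_x>0],\qquad W_x=g_a+\sum_{j=1}^h\frac{\theta_{v_j(x)}}{j}.\tag{3}$$
Draw $U\sim P^n$, label it by $y$ to obtain $S$, and let $p=\mathcal A(S)$. The learner's *response* is
$$\mathbb E\sum_{x=(a,z)}P(x)\,\sigma_a\,p(x).$$
We denote it by $r(u)$ when $\sigma$ is uniform on $\{\pm1\}^d$, and by $r_\Sigma(u)$ when $\sigma$ is uniform on $\Sigma$.

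### 5.2 Small Spillover Limits the Response

At an unsampled leaf, any response must come from the labels of other leaves. The first lemma sorts these by the depth at which they branch off.

**Lemma 5.1 (Decomposing the Response).** If $x=(a,z)$ does not occur in $U$, then
$$\mathbb E[p(x)\operatorname{sgn}g_a\mid U]=\sum_{j=1}^h j\;\mathbb E[p(x)\operatorname{sgn}\theta_{\bar v_j(x)}\mid U].$$

The $j$-th term measures influence across the boundary of a bit group. Such influences might cancel in the group's mean. The next lemma shows that the learner knows too little about $P$ to arrange this.

**Lemma 5.2 (Uncertainty in the Marginal).** Fix $U$ and a seminorm on $\mathbb R^X$. Let $Q_1,Q_2,\dots$ be disjoint sets of unsampled leaves, each of size at most $q$. For independent uniform signs $s_i$,
$$\mathbb E_s\Big\|\sum_is_i\mathbf 1_{Q_i}\Big\|\le2\sqrt{3q}\,(M+n)\,\mathbb E\big[\|P\|\mid U\big].$$

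**Lemma 5.3 (Upper Bound on the Response).** For every learner, every $u$ and every $\beta\in(0,1]$,
$$r(u)\le\tau\Big(\frac{2n}M+\frac1{\beta d}+5\tau+\frac{200\cdot2^{h/2}}{\beta}\,\mathsf{Spill}_\beta(\mathcal A)\Big).$$

### 5.3 Accuracy Forces a Response

We cannot afford all $2^d$ sign groups, but a much smaller family has nearly the same effect.

**Lemma 5.4 (Few Sign Groups Suffice).** For every integer $K\ge1$ there is a $\Sigma$ of size $2K$ such that $|r_\Sigma(u)-r(u)|\le\sqrt{e^{\tau^2d}/K}$ for all learners, sample sizes and offsets.

**Lemma 5.5 (Lower Bound on the Response).**

(a) Every learner has $r_\Sigma(0)\ge\tau/14-2\,\mathsf{MA}(\mathcal A)$.

(b) If $\mathsf{Bias}(\mathcal A)\le1/6$ and $\tau\le\beta/4$, then for some $u$,
$$r_\Sigma(u)\ge\frac\tau{32}-\mathsf{Spill}_\beta(\mathcal A)-\frac{8\tau}{\beta^2}\Big(\frac1n+\frac2d\Big).$$

### 5.4 The Lower Bound

**Theorem 5.6 (Lower Bound).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\beta\le1$, $0<\alpha\le\varepsilon\le c_0\beta$ and $k\ge\alpha^{-3}$. There is a class of at most $k$ groups on which every learner with $\mathsf{Spill}_\beta(\mathcal A)\le\varepsilon$ and $\mathsf{MA}(\mathcal A)\le\alpha$ uses
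$$n\ge c_0\,\frac{\beta^2\ln k}{\alpha^2\varepsilon^2}$$
samples. When $\alpha=\varepsilon$, the hypothesis on $\mathsf{MA}$ can be replaced by the two hypotheses $\mathsf{Bias}(\mathcal A)\le1/6$ and $n\ge2000/\beta^2$.

*Proof.* Set $\tau=200\alpha$, $K=\lfloor k/4\rfloor$ and $d=\lfloor\ln K/(5\tau^2)\rfloor$. Let $h$ be the largest integer with $2^{h/2}\le\beta/(80000\varepsilon)$, and take $\Sigma$ from Lemma 5.4. If $c_0$ is small enough, then
$$1\le h\le k/4,\qquad\tau\le\beta/2000,\qquad d\ge4000/\beta^2,\qquad\sqrt{e^{\tau^2d}/K}\le K^{-2/5}\le\tau/400.$$
The class has at most $2h+2K\le k$ groups.

Under either set of hypotheses, Lemma 5.5 gives an offset $u$ with $r_\Sigma(u)\ge\tau/60$. This is because both $\frac1{14}-\frac1{100}$ and $\frac1{32}-\frac1{200}-\frac8{1000}$ exceed $\frac1{60}$.

Suppose $n\le M/800$. Then each of the four terms in parentheses in Lemma 5.3 is at most $1/400$. Lemma 5.4 now gives $r_\Sigma(u)\le\tau/80$, a contradiction. Hence $n>d2^h/800=\Omega(\beta^2\ln k/(\alpha^2\varepsilon^2))$. ∎

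The last sentence of the theorem needs some lower bound on $n$, since no label can be flipped when $\beta n<1$.

**Corollary 5.7 (Sample-Optimal Multiaccuracy Is Not Robust).** Let $R\ge1$, $\beta\le1$, $\alpha\le c_0\beta/R$ and $k\ge\alpha^{-3}$. On some class of at most $k$ groups, every learner with $\mathsf{MA}(\mathcal A)\le\alpha$ and $n\le R^2\alpha^{-2}\ln k$ has $\mathsf{Spill}_\beta(\mathcal A)>c_0\beta/R$.

*Proof.* Otherwise Theorem 5.6 with $\varepsilon=c_0\beta/R$ gives $n\ge c_0^{-1}R^2\alpha^{-2}\ln k$. ∎

*Remark 5.8 (Randomization does not help).* Averaging a randomized learner's output over its coins gives a deterministic learner. By Jensen's inequality, this does not increase $\mathsf{MA}$, $\mathsf{Bias}$ or $\mathsf{Spill}_\beta$, even when the coins are hidden from the adversary.

## 6 Achieving Near-Optimal Spillover

Let $\mathcal C$ be any nonempty class of at most $k$ groups, and let $\mathcal H=\{\pm\mathbf 1_C:C\in\mathcal C\}$. Given $\gamma,\delta\in(0,1)$, set
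$$L=\ln(16k/\delta),\qquad\eta=L/\gamma,\qquad b=\lceil L/\gamma^2\rceil,\qquad N=\lfloor n/4\rfloor.$$
The lemmas of this section are proved in Appendix A.2.

### 6.1 Fitting with the Query Point

For $U=(u_1,\dots,u_t)\in X^t$ and $q\in\mathbb R^t$, define $m_U(q)\in\mathbb R^{\mathcal H}$ by $m_U(q)_f=\frac1t\sum_iq_if(u_i)$. Write $\|q\|_t^2=\frac1t\sum_iq_i^2$. For a target $\mu\in\mathbb R^{\mathcal H}$, let
$$\mathsf{Fit}(U,\mu)=\operatorname*{argmin}_{q\in[0,1]^t}\ \Phi\big(\mu-m_U(q)\big)+\frac\gamma2\|q\|_t^2,\qquad\Phi(r)=\frac1\eta\ln\sum_{f\in\mathcal H}e^{\eta r_f}.$$
The minimizer is unique, so permuting $U$ permutes its coordinates.

> **Algorithm 1: Windowed Transductive Fit**
>
> **Input:** a dataset, split by position into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
>
> **Step 1: Targets.** Arrange one half in a cycle. For each window of $b$ consecutive examples, with points $I$ and labels $y_I$, set $\mu_I=m_I(y_I)$.
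>
> **Step 2: Fits.** Let $u_1,\dots,u_{2N}$ be the first $2N$ points of the other half. For $N<t\le2N$, let $p_{I,t}(x)$ be the last coordinate of $\mathsf{Fit}((u_1,\dots,u_{t-1},x),\mu_I)$. Average $p_{I,t}$ over $I$ and $t$.
>
> **Step 3: Exchange.** Repeat with the roles of the halves exchanged.
>
> **Return:** the average of the two predictors, each weighted by the size of the half that supplied its labels.

One prediction solves $O(n^2)$ smooth, strongly convex programs over a box. It can therefore be computed to any inverse-polynomial precision in polynomial time.

### 6.2 Robustness Guarantee

The fit is accurate on its own points, and it is stable under random changes of the target.

**Lemma 6.1 (Accuracy and Stability).** Fix $U\in X^t$ and $I\in X^b$.

(a) If $\mu=m_I(y)$ with $y\in\{0,1\}^b$, then
$$\|\mu-m_U(\mathsf{Fit}(U,\mu))\|_\infty\le\Gamma(I,U)+\tfrac32\gamma,\qquad\Gamma(I,U):=\max_{\phi\in\operatorname{conv}\mathcal H}(\mathbb E_I\phi^+-\mathbb E_U\phi^+).$$

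(b) Let $w\in\mathbb R^b$ and $\Delta=m_I((s_iw_i)_{i\le b})$, where the $s_i$ are independent uniform signs. For every target $\mu$,
$$\mathbb E\,\|\mathsf{Fit}(U,\mu+\Delta)-\mathsf{Fit}(U,\mu)\|_t^2\le\|w\|_2^2/(2b).$$

The next lemma transfers in-sample averages to a fresh point.

**Lemma 6.2 (Generalization by Symmetry).** Let $u_1,\dots,u_{2N}$ be i.i.d., and let $U_t=(u_1,\dots,u_t)$. Let each $\psi_t:X^t\to[-1,1]^t$ commute with permutations. Define
$$Z=\frac1N\sum_{t=N+1}^{2N}\Big(\mathbb E[\psi_t(U_t)_t\mid U_{t-1}]-\frac1t\sum_{i\le t}\psi_t(U_t)_i\Big),\qquad V=\frac1N\sum_{t=N+1}^{2N}\|\psi_t(U_t)\|_t^2.$$
Then $\mathbb E\exp\big(\frac{\lambda N}2(Z-4\lambda V)\big)\le1$ for all $0<\lambda\le1/2$.

Lemma 6.2 concerns targets fixed in advance, whereas the adversary chooses after seeing the points. We handle this by repeatedly discarding half of the flips and doubling the weight of the rest. Each round roughly halves the description length and doubles the variance, so all rounds cost about the same.

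**Lemma 6.3 (Tracking the Labels).** Let $\ell=\ln(e/\beta)$, and suppose $\gamma\le\beta\le1$ and $N\ge4b\ell$. With probability at least $1-3\delta/4$ over $S\sim\mathcal D^n$, Algorithm 1 satisfies
$$\Big|\mathbb E_{\mathcal D}[\mathcal A(S')\mathbf 1_C]-\frac1n\sum_iy_i'\mathbf 1_C(x_i)\Big|\le20\gamma+56\,\beta\ell^{3/2}\sqrt{b/N}$$
for all $S'\in\mathcal N_\beta(S)$ and $C\in\mathcal C$. On the same event, the left side is at most $12\gamma$ when $S'=S$.

**Theorem 6.4 (Upper Bound).** There is an absolute constant $c_1$ with the following property. Let $0<\alpha\le\varepsilon\le\beta\le1$ and
$$n\ge c_1\,\frac{\beta^2\ln^3(e/\beta)\,\ln(16k/\delta)}{\alpha^2\varepsilon^2}.$$
Then Algorithm 1 with $\gamma=\alpha/64$ is $(\mathcal C,n,\beta,\varepsilon,\delta)$-multigroup robust. On clean data, its multiaccuracy error is at most $\alpha$ with probability at least $1-\delta$.

*Proof.* For large $c_1$, we have $N\ge4b\ell$ and $56\beta\ell^{3/2}\sqrt{b/N}\le\varepsilon/2$. Applying Lemma 6.3 to both $S$ and $S'$ gives (2) with additive term $32\gamma+\varepsilon/2\le\varepsilon$.

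By Hoeffding's inequality, except with probability $\delta/8$, every average $\frac1n\sum_iy_i\mathbf 1_C(x_i)$ is within $\gamma$ of its expectation. The clean multiaccuracy error is then at most $13\gamma\le\alpha$. ∎

**Corollary 6.5 (Sample Complexity).** Let $\beta\le1$, $0<\alpha\le\varepsilon\le c_0\beta$ and $k\ge\alpha^{-3}$. Let $n^*$ be the least $n$ such that every class of at most $k$ groups has a learner with $\mathsf{MA}\le\alpha$ and $\mathsf{Spill}_\beta\le\varepsilon$. Then
$$\Omega\Big(\frac{\beta^2\ln k}{\alpha^2\varepsilon^2}\Big)\le n^*\le O\Big(\frac{\beta^2\ln^3(e/\beta)\ln k}{\alpha^2\varepsilon^2}\Big).$$

*Proof.* Combine Theorem 5.6 with Theorem 6.4, the latter applied with $\alpha/2$, $\varepsilon/2$ and $\delta=\alpha/2$. ∎

## 7 Discussion and Future Work

Multiaccuracy is the route to multigroup robustness in [HPS24], but at a fixed sample size the two compete. In the range of Corollary 6.5, the product of clean error and spillover is at best about $\beta\sqrt{\log k/n}$.

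Three questions remain. Our bounds differ by $\log^3(e/\beta)$. The lower bound also applies to adversaries that add and delete points, but Algorithm 1 is proved robust only to label flips. Finally, we have not addressed preserving the loss of a given base learner, which the post-processing in [HPS24] does.

## A Missing Proofs

### A.1 Section 5

Given $P$ and the label function $y$, the dataset $S$ is an i.i.d. sample. The bounds $\mathsf{MA}$, $\mathsf{Bias}$ and $\mathsf{Spill}_\beta$ therefore hold on average over the construction.

The labels depend on $(\sigma,g)$ only through $\xi=\tau\sigma+g$. When $\sigma$ is uniform on the cube, Bayes' rule gives $\mathbb E[\sigma_a\mid\xi]=\kappa(\xi_a)$, where
$$\kappa(t)=\tanh\frac{|t+\tau|-|t-\tau|}2,\qquad|\kappa|\le\tau.$$
If $|g_a|>2\tau$, then $\kappa(\xi_a)=\tanh(\tau)\operatorname{sgn}g_a$. The complementary event has probability at most $2\tau$, and $|\tanh\tau-\tau|\le\tau^2$. Hence
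$$\mathbb E\,|\kappa(\xi_a)-\tau\operatorname{sgn}g_a|\le5\tau^2.\tag{4}$$

**Proof of Lemma 5.1.** Condition on $U$ and $\sigma$, and write $p(x)=F(\zeta)$ with $\zeta=(g,\theta)$. Let $\nu$ be the direction that raises $g_a$ by $1$ and lowers each $\theta_{\bar v_j(x)}$ by $j$. Every leaf $x'\ne x$ of tree $a$ lies in the subtree of exactly one node $\bar v_j(x)$, so moving along $\nu$ leaves $W_{x'}$ unchanged. Since $x$ is unsampled, $F(\zeta+t\nu)=F(\zeta)$ for all $t$.

Let $f(\zeta)\propto e^{-\|\zeta\|_1}$ be the density of $\zeta$. Then $\int F(\zeta)f(\zeta-t\nu)\,d\zeta$ is constant in $t$. We may differentiate under the integral, because $|f(\zeta-t\nu)-f(\zeta)|\le(e^{|t|\|\nu\|_1}-1)f(\zeta)$. At $t=0$ this gives $\mathbb E[F(\zeta)\langle\nu,\operatorname{sgn}\zeta\rangle]=0$, which is the claim. ∎

**Proof of Lemma 5.2.** Take $G$ as in (F3), so that $\mathbb E\|G\|=(M+n)\mathbb E[\|P\|\mid U]$. Let $Z=G-G'$ for an independent copy $G'$. Then $\mathbb E\|Z\|\le2\mathbb E\|G\|$. The coordinates of $Z$ are independent and symmetric, and they are Laplace at unsampled leaves.

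Discard empty sets $Q_i$. Put $Y_i=\sum_{x\in Q_i}Z_x$ and $s_i=\operatorname{sgn}Y_i$, so the $s_i$ are independent uniform signs. We have $\mathbb EY_i^2=2|Q_i|$ and $\mathbb EY_i^4\le24|Q_i|^2$. By Hölder's inequality,
$$\mathbb E|Y_i|\ge(\mathbb EY_i^2)^{3/2}(\mathbb EY_i^4)^{-1/2}\ge\sqrt{|Q_i|/3}.$$
By symmetry, $\mathbb E[Z\mid s]=\sum_i\lambda_is_i\mathbf 1_{Q_i}$ with $\lambda_i=\mathbb E|Y_i|/|Q_i|\ge(3q)^{-1/2}$. Now (F1) and Jensen's inequality give $\mathbb E\|\sum_is_i\mathbf 1_{Q_i}\|\le\sqrt{3q}\,\mathbb E\|Z\|$. ∎

**Proof of Lemma 5.3.** Given $U$, the marginal $P$ is independent of $(\sigma,g,\theta)$, and $P(x)$ has mean $(1+n_x)/(M+n)$. Therefore
$$r(u)=\mathbb E\sum_{x=(a,z)}\frac{1+n_x}{M+n}\,\mathbb E[\kappa(\xi_a)p(x)\mid U].$$
Call a tree *light* if it contains at most $\beta n$ sample points. Call a leaf *good* if it is unsampled and lies in a light tree. At most $1/\beta$ trees are not light, so the leaves that are not good have total weight at most $2n/M+1/(\beta d)$ in this sum. On those leaves we use $|\kappa|\le\tau$. On good leaves we use (4) and Lemma 5.1. This yields
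$$\frac{r(u)}\tau\le\frac{2n}M+\frac1{\beta d}+5\tau+\sum_{j=1}^h\frac j{M+n}\,\mathbb E\sum_{x\text{ good}}p(x)\operatorname{sgn}\theta_{\bar v_j(x)}.\tag{5}$$

Fix $j$ and one of the two bit groups $B$ at depth $j$. For a dataset $T$, define the seminorm
$$\|f\|_T=\max_{T'\in\mathcal N_\beta(T,B)}\Big|\sum_{x\in B}f(x)\big(\mathcal A(T')(x)-\mathcal A(T)(x)\big)\Big|.$$
By definition, $\mathbb E\|P\|_S\le\mathsf{Spill}_\beta(\mathcal A)$.

Condition on $U$. Starting from single light trees, merge bundles as long as some two together contain at most $\beta n$ sample points. At the end, at most one bundle has $\beta n/2$ points or fewer. So there are at most $3/\beta$ bundles, each with at most $\beta n$ sample points.

Fix a bundle. Let $v$ range over its depth-$j$ nodes whose leaves lie in $B$. Let $Q_v$ be the set of unsampled leaves in the subtree of $v$, and let $s_v=\operatorname{sgn}\theta_{\bar v}$, where $\bar v$ is the sibling of $v$. Replace all these $\theta_{\bar v}$ by independent copies, and let $\tilde S$ be $U$ with the resulting labels.

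Given $U$, the dataset $\tilde S$ has the same law as $S$ and is independent of $P$ and the signs $s_v$. It differs from $S$ only inside the bundle and outside $B$, so $S\in\mathcal N_\beta(\tilde S,B)$. With all expectations conditional on $U$,
$$\begin{aligned}\mathbb E\sum_vs_v\sum_{x\in Q_v}p(x)&=\mathbb E\sum_vs_v\sum_{x\in Q_v}\big(\mathcal A(S)(x)-\mathcal A(\tilde S)(x)\big)\\&\le\mathbb E\Big\|\sum_vs_v\mathbf 1_{Q_v}\Big\|_{\tilde S}\le2\sqrt{3\cdot2^{h-j}}\,(M+n)\,\mathbb E\|P\|_S.\end{aligned}$$
The last step is Lemma 5.2, applied for each fixed $\tilde S$.

Sum over the bundles and both choices of $B$, and average over $U$. The last term of (5) is then at most
$$\frac{12\sqrt3\cdot2^{h/2}}\beta\,\mathsf{Spill}_\beta(\mathcal A)\sum_{j\ge1}j2^{-j/2}.$$
The series is less than $9$, and $108\sqrt3<200$. ∎

**Proof of Lemma 5.4.** Let $\mathbb E_\xi$ refer to the law of $\xi$ when $\sigma$ is uniform on the cube. Relative to this law, the density of $\xi$ given $\sigma$ is $\Lambda_\sigma(\xi)=\prod_a(1+\sigma_a\kappa(\xi_a))$.

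Let $\Pi_a(\xi)$ be the conditional expectation of $\sum_zP(a,z)p(a,z)$ given $\xi$. This function does not depend on the law of $\sigma$, and it takes values in $[0,1/d]$. We have
$$r_\Sigma(u)-r(u)=\sum_a\mathbb E_\xi[\Pi_a(\xi)E_a(\xi)],\qquad E_a(\xi)=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\sigma_a\Lambda_\sigma(\xi)-\kappa(\xi_a).$$
The absolute value is at most $\frac1d\sum_a\mathbb E_\xi|E_a(\xi)|$, which does not involve the learner, $n$ or $u$.

Let $\Sigma$ consist of $K$ independent uniform vectors and their negatives. For fixed $\xi$ and uniform $\sigma$, the variable $\sigma_a\Lambda_\sigma(\xi)$ has mean $\kappa(\xi_a)$ and second moment at most $(1+\tau^2)^d$. Applying this to each half of $\Sigma$ gives $\mathbb E_\Sigma|E_a(\xi)|\le\sqrt{e^{\tau^2d}/K}$. After averaging over $a$ and $\xi$, some $\Sigma$ attains this bound. ∎

**Proof of Lemma 5.5.** Here $\sigma$ is uniform on $\Sigma$, so each $\sigma_a$ is a uniform sign. All the $W_x$ have the law of one variable $W$, with variance at most $2(1+\pi^2/6)<6$. Its density is a convolution of symmetric log-concave densities, one of them Laplace. It is therefore symmetric, non-increasing on $[0,\infty)$, and at most $1/2$.

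(a) At $u=0$, every leaf satisfies
$$\mathbb E[\sigma_ay(x)]=\tfrac12\Pr[|W|\le\tau]\ge\tfrac\tau{10}\Pr[|W|\le5]\ge\tfrac\tau{10}\cdot\tfrac{19}{25}\ge\tfrac\tau{14}.$$
The function $(a,z)\mapsto\sigma_a$ equals $\mathbf 1_{C_\sigma}-\mathbf 1_{C_{-\sigma}}$. Replacing $y$ by $p$ in the $P$-average thus costs at most $2\,\mathsf{MA}(\mathcal A)$.

(b) Let $\bar p(u)=\mathbb E\sum_xP(x)p(x)$ at offset $u$. Chebyshev's inequality and symmetry give $\Pr[W\le-6]\le1/12$. Since $\mathsf{Bias}\le1/6$, we get $\bar p(u)\ge3/4$ for $u\ge7$, and likewise $\bar p(-7)\le1/4$. At most $8/\tau$ steps of length $2\tau$ lead from $-7$ to a value at least $7$. Hence some $u$ satisfies
$$\bar p(u+\tau)-\bar p(u-\tau)\ge\tau/16.\tag{6}$$

Using the same $P,U,g,\theta$, let $S^+$ be labeled with parameters $(u-\tau,\sigma)$ and $S^-$ with parameters $(u+\tau,-\sigma)$. On $C_\sigma$, both use the rule $\mathbf 1[u+W_x>0]$. Elsewhere their thresholds differ by $4\tau$, so each label differs with probability at most $2\tau$.

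Let $n_a$ be the number of sample points in tree $a$, and let $F$ be the number of differing labels. Given $U$ and $\sigma$, the trees are independent. So $F$ has mean at most $2\tau n\le\beta n/2$ and variance at most $2\tau\sum_an_a^2$. The $P$-mass of a tree has second moment $\frac{2^h(2^h+1)}{M(M+1)}\le2/d^2$, which gives $\mathbb E\sum_an_a^2\le n+2n^2/d$. By Chebyshev's inequality,
$$\Pr[F>\beta n]\le\chi:=\frac{8\tau}{\beta^2}\Big(\frac1n+\frac2d\Big).$$

Outside this event, $S^-\in\mathcal N_\beta(S^+,C_\sigma)$. Since $2\cdot\mathbf 1_{C_\sigma}=1+\sigma_a$ and $\Sigma=-\Sigma$, it follows that
$$\big|\,[\bar p(u-\tau)+r_\Sigma(u-\tau)]-[\bar p(u+\tau)-r_\Sigma(u+\tau)]\,\big|\le2\,\mathsf{Spill}_\beta(\mathcal A)+2\chi.$$
By (6), one of the two values $r_\Sigma(u\pm\tau)$ is at least $\tau/32-\mathsf{Spill}_\beta(\mathcal A)-\chi$. ∎

### A.2 Section 6

**Proof of Lemma 6.1.** (a) We have $\max_fr_f\le\Phi(r)\le\max_fr_f+\gamma$, and the quadratic term lies in $[0,\gamma/2]$. Since $\mathcal H=-\mathcal H$, the largest coordinate of $\mu-m_U(q)$ is its $\ell_\infty$ norm. The error of the fit therefore exceeds the following quantity by at most $3\gamma/2$:
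$$\min_{q\in[0,1]^t}\max_{\phi\in\operatorname{conv}\mathcal H}\big(\mathbb E_I[y\phi]-\mathbb E_U[q\phi]\big)=\max_{\phi\in\operatorname{conv}\mathcal H}\big(\mathbb E_I[y\phi]-\mathbb E_U\phi^+\big)\le\Gamma(I,U).$$
The equality is the minimax theorem.

(b) Let $q,q'$ be the two fits, with residuals $r=\mu-m_U(q)$ and $r'=\mu+\Delta-m_U(q')$. Let $\pi=\nabla\Phi(r)$ and $\pi'=\nabla\Phi(r')$, which are probability vectors. Adding the two first-order optimality conditions gives
$$\gamma\|q'-q\|_t^2\le\langle\pi'-\pi,m_U(q')-m_U(q)\rangle=\langle\pi'-\pi,\Delta\rangle-\langle\pi'-\pi,r'-r\rangle.$$
The last inner product equals $(\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi'))/\eta$. By Jensen's inequality, $\eta\langle\pi',\Delta\rangle-\mathrm{KL}(\pi'\|\pi)\le\ln\sum_f\pi_fe^{\eta\Delta_f}$. Thus
$$\gamma\|q'-q\|_t^2\le\frac1\eta\ln\sum_f\pi_fe^{\eta\Delta_f}-\langle\pi,\Delta\rangle.$$
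The vector $\pi$ does not depend on the signs. Also $\mathbb E\Delta=0$ and $\mathbb Ee^{\eta\Delta_f}\le\exp(\eta^2\|w\|_2^2/(2b^2))$. Taking expectations and using the concavity of $\ln$,
$$\mathbb E\|q'-q\|_t^2\le\frac{\eta\|w\|_2^2}{2\gamma b^2}\le\frac{\|w\|_2^2}{2b}.\qquad∎$$

**Proof of Lemma 6.2.** Write
$$Y_t=\psi_t(U_t)_t,\quad F_t=\mathbb E[Y_t\mid U_{t-1}],\quad R_t=\tfrac1t\textstyle\sum_i\psi_t(U_t)_i,\quad V_t=\|\psi_t(U_t)\|_t^2,$$
and let $H_t=\lambda Y_t+\lambda^2Y_t^2$.

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we have $\mathbb E[e^{-H_t}\mid U_{t-1}]\le e^{-\lambda F_t}$. Conditioning successively gives
$$\mathbb E\exp\sum_t(\lambda F_t-H_t)\le1.$$

Next, let $\mathcal G_t$ be generated by the multiset $\{u_1,\dots,u_t\}$ and the sequence $u_{t+1},\dots,u_{2N}$. It determines $R_t$, $V_t$, and all $H_{t'},R_{t'},V_{t'}$ with $t'>t$. By exchangeability, $\mathbb E[Y_t\mid\mathcal G_t]=R_t$ and $\mathbb E[Y_t^2\mid\mathcal G_t]=V_t$. Since $|H_t|\le\frac32\lambda|Y_t|\le1$,
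$$e^{H_t}\le1+H_t+H_t^2\le1+\lambda Y_t+4\lambda^2Y_t^2.$$
Conditioning on $\mathcal G_{N+1},\mathcal G_{N+2},\dots$ in turn gives
$$\mathbb E\exp\sum_t(H_t-\lambda R_t-4\lambda^2V_t)\le1.$$
The Cauchy–Schwarz inequality combines the two bounds into the claim. ∎

**Proof of Lemma 6.3.** Consider one assignment of roles to the halves. We prove the bounds relative to the label averages of the labeled half, with failure probability $3\delta/8$. The weighted average in Algorithm 1 then gives the lemma.

A bar denotes an average over windows. Every example of the labeled half lies in exactly $b$ windows, so $\overline{\mu_I}$ is that half's vector of label averages.

For a window $I$ with clean labels $y_I$ and a vector $w\in\mathbb R^b$, put $q_t^w=\mathsf{Fit}(U_t,m_I(y_I+w))$. Let $Z_{I,f}(w)$ be the variable $Z$ of Lemma 6.2 for $\psi_t(U_t)_i=f(u_i)(q_t^w)_i$. That lemma is always applied conditionally on the clean labeled half.

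If the adversary changes the labels of window $I$ by $w_I\in\{0,\pm1\}^b$, then by Lemma 6.1(a) the signed error of the predictor on $f\in\mathcal H$ is at most
$$\tfrac32\gamma+\frac1N\sum_t\overline{\Gamma(I,U_t)}+\overline{Z_{I,f}(0)}+\overline{Z_{I,f}(w_I)-Z_{I,f}(0)}.\tag{7}$$
An upper bound suffices because $\mathcal H=-\mathcal H$. We bound the three random terms, each with failure probability $\delta/8$.

*The feasibility term.* By (F2), its mean is at most $4\sqrt{2L/b}\le6\gamma$. Changing one sample point changes it by at most $1/N$. Since $n\le7N$ and $N\ge4b$, McDiarmid's inequality bounds it by $7\gamma$.

*The clean term.* Apply Lemma 6.2 with $\lambda=\gamma/2$ and $V\le1$. Summing over $f$ and using Jensen's inequality over windows gives
$$\mathbb E\exp\Big(\frac{\gamma N}4\big(\overline{\max\nolimits_fZ_{I,f}(0)}-2\gamma\big)\Big)\le2k.$$
By Markov's inequality, the term is at most $2\gamma+4L/(\gamma N)\le3\gamma$. The first three terms of (7) thus total at most $12\gamma$, which proves the claim for $S'=S$.

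*The adversarial term.* Set
$$J=\lceil\log_2(1/\beta)\rceil,\qquad\lambda=\sqrt{b\ell/N}\le\tfrac12,\qquad\lambda_j=\lambda2^{-j},\qquad\rho_j=\beta2^{-j}.$$
Then $J+1\le2\ell$ and $1\le\beta2^J\le2$. Also $\ln(1/\rho_j)\le2\ell$ for $0\le j\le J$.

A *link at level $j$* is a pair $(w,w')$ with $w\in\{0,\pm2^j\}^b$ and $w_i'\in\{0,2w_i\}$ for all $i$. Define
$$\mathrm{cost}_j(w)=|\operatorname{supp}w|\ln(1/\rho_j)+4\rho_jb,\qquad V_I(w,w')=\frac1N\sum_t\|q_t^w-q_t^{w'}\|_t^2.$$
The sum of $e^{-\mathrm{cost}_j(w)}$ over all links at level $j$ is $(1+4\rho_j)^be^{-4\rho_jb}\le1$. Let $\Xi_I$ be the maximum, over $f\in\mathcal H$, levels $0\le j\le J$ and links at level $j$, of
$$\frac{\lambda_jN}2\Big(Z_{I,f}(w)-Z_{I,f}(w')-4\lambda_jV_I(w,w')\Big)-\mathrm{cost}_j(w).$$
Lemma 6.2, applied with $\psi_t(U_t)_i=f(u_i)(q_t^w-q_t^{w'})_i$, gives $\mathbb Ee^{\Xi_I}\le2k(J+1)$. By the inequalities of Jensen and Markov, except with probability $\delta/8$,
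$$\overline{\Xi_I}\le L+\ln(J+1)\le2L\ell.\tag{8}$$

Fix a sample satisfying (8) and any $S'\in\mathcal N_\beta(S)$. Let $s_I=|\operatorname{supp}w_I|$. The labeled half has at least $n/3$ examples, so $\overline{s_I}\le3\beta b$.

For each window, build a random chain starting from $w^0=w_I$. For $j<J$, obtain $w^{j+1}$ by independently doubling or zeroing each coordinate of $w^j$ with equal probability. Set $w^{J+1}=0$. Each pair $(w^j,w^{j+1})$ is a link at level $j$. Telescoping and taking expectations over the chain alone,
$$Z_{I,f}(w_I)-Z_{I,f}(0)\le\sum_{j=0}^J\Big(4\lambda_j\,\mathbb EV_I(w^j,w^{j+1})+\frac2{\lambda_jN}\big(\mathbb E\,\mathrm{cost}_j(w^j)+\Xi_I\big)\Big).\tag{9}$$

We have $\mathbb E|\operatorname{supp}w^j|=2^{-j}s_I$, so the expected cost, averaged over windows, is at most $10\cdot2^{-j}\beta b\ell$.

We also have $\mathbb E\|w^j\|_2^2=2^js_I$. For $j<J$, the vector $w^{j+1}-w^j$ is $w^j$ with independent random signs. Lemma 6.1(b) therefore bounds the window average of $\mathbb EV_I(w^j,w^{j+1})$ by $2\beta2^j$. The same bound holds for $j=J$, because $V_I\le1\le\beta2^J$.

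Averaging (9) over windows and using (8), the adversarial term is at most
$$(J+1)\Big(8\lambda\beta+\frac{20\beta b\ell}{\lambda N}\Big)+\frac{16L\ell}{\beta\lambda N}\le56\,\beta\ell^{3/2}\sqrt{\frac bN}+8\gamma.$$
The last step uses $\lambda N\ge2b\ell$, $L/b\le\gamma^2$ and $\gamma\le\beta$. Substituting into (7) proves the lemma. ∎
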